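# Tight Lower Bounds for Differentially Private Federated Learning via Hidden Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private federated learning (DP-FL) trains a model across many clients while limiting what the training process reveals about any one of them. Many methods try to speed it up through local steps, adaptive server step sizes or correlated noise. We determine, up to logarithmic factors, how much such methods can gain on smooth non-convex objectives with a trusted server. Suppose that the client losses on $\mathbb R^d$ are $G$-Lipschitz and $L$-smooth, and that the initial gap is $\Delta$. We prove that reaching gradient norm $\alpha$ with an $(\varepsilon,\delta)$-private training process requires

$$\tilde\Omega\left(\frac{\sqrt{GL\Delta\, d\log(1/\delta)}}{\varepsilon\,\alpha^{3/2}}\right)\text{ clients}\qquad\text{and}\qquad\tilde\Omega\left(\frac{L\Delta}{\alpha^2}\right)\text{ rounds}.$$

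A known gradient-difference method attains both bounds at once. The lower bounds allow unlimited computation at the server and the clients, and messages of length $\exp(\tilde\Omega(d))$. They hold already in polylogarithmic dimension. Some limit on message length is necessary: in low dimension, exponentially long messages reduce the number of clients polynomially.

## 1 Introduction

In federated learning (FL), a server trains a model by exchanging messages with clients that keep their data on their own devices. The models that the server sends out can leak those data. For this reason, the training process is usually required to satisfy differential privacy (DP) (Dwork et al., 2006) with respect to each client's whole dataset. The standard algorithm is DP-FedAvg (McMahan et al., 2018).

Much of the literature tries to make this algorithm converge faster or to a smaller error. DP-SCAFFOLD (Noble et al., 2022) changes the local training, and DP-FTRL (Kairouz et al., 2021) correlates the noise across rounds. Takakura et al. (2025), whose work is our starting point, ask whether acceleration under heterogeneous data can come at no extra cost. Their method, DP-FedEXP, adapts the server step size to the diversity of the updates.

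A second line of work privatizes differences of gradients (Tran & Cutkosky, 2022; Arora et al., 2023; Murata & Suzuki, 2023). With $M$ clients, it lowers the gradient norm from $\tilde O((\sqrt d/M\varepsilon)^{1/2})$ to $\tilde O((\sqrt d/M\varepsilon)^{2/3})$. To our knowledge, the best published lower bound is $\Omega(\sqrt{d\log(1/\delta)}/M\varepsilon)$, which comes from convex losses (Arora et al., 2023). Arora et al. argue informally that the exponent $2/3$ is a barrier for noisy gradient methods, and Lowy et al. (2023) discuss the same gap in FL. That argument does not apply to a client that can analyze its entire loss before it replies.

This leads to the following question:

*How many clients and rounds does non-convex DP-FL need if the server is trusted and every party may compute anything it likes?*

We answer it by constructing losses whose stationary points all lie at the end of a chain of secret keys. Every client holds every key, but cannot tell it from exponentially many decoys. The chain advances only when the server tells some client enough to recognize the next key. Each such disclosure costs one round, and as much privacy as a $d$-dimensional mean estimate, up to a logarithm.

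Our contributions are the following.

- We prove that the exponent $2/3$ is optimal for every protocol with a private training process and messages of subexponential length. The bound on the number of clients is tight in $G,L,\Delta,d,\varepsilon,\delta$ and $\alpha$ up to one logarithmic factor (Theorem 4.2).
- We prove that local computation and server step-size rules cannot improve on the $L\Delta/\alpha^2$ rounds of gradient descent by more than a polylogarithmic factor. This holds even when the heterogeneity is only $\tilde O(\alpha)$ (Theorem 4.3).
- We separate DP-FL with a trusted server from centralized DP. In low dimension, the centralized rate is polynomially better, and a federated protocol needs nearly exponential communication to reach it (Proposition 4.4).

### 1.1 Other Related Work

**Lower Bounds for Distributed Optimization.** Zero-chain functions, on which each gradient query reveals one new direction, give oracle lower bounds for finding stationary points (Carmon et al., 2020; Arjevani et al., 2023). Splitting a chain among clients gives round lower bounds for algorithms that obey span or support restrictions (Arjevani & Shamir, 2015; Patel et al., 2022). We impose no such restriction. Our information argument is in the tradition of pointer chasing (Nisan & Wigderson, 1993), which Joseph et al. (2020) applied to local privacy. Hiding a path inside a continuous potential is also an established idea (Vavasis, 1993; Hubáček & Yogev, 2017).

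**Lower Bounds with DP.** Our privacy argument is a fingerprinting argument (Bun et al., 2014), in the score-based form of Cai et al. (2023). We obtain the factor $\sqrt{\log(1/\delta)}$ by the group-privacy argument of Steinke & Ullman (2016). For convex losses, Dagan & Feldman (2020) rule out one-round locally private protocols with polynomially many clients, and Menart & Nikolov (2025) bound the number of queries to a private oracle.

**Centralized Non-Convex Optimization with DP.** Lowy et al. (2024) improve on the exponent $2/3$ when $d<M\varepsilon$ and a near-minimizer lies in a known set of constant diameter. They use the exponential mechanism as a warm start. Theorem 4.2 shows that, under the usual assumption of a bounded initial gap, no such improvement has a communication-efficient federated implementation with a private training process.

## 2 Problem Settings and Preliminaries

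This section defines the class of protocols and the privacy requirement, and recalls the best known upper bound.

### 2.1 Federated Learning

An *instance* consists of $M$ client losses $f_i:\mathbb R^d\to\mathbb R$, each $G$-Lipschitz and $L$-smooth. The objective is

$$F(w)=\frac1M\sum_{i=1}^M f_i(w).$$

The instance is *valid* if $F(0)-\inf F\le\Delta$.

A *protocol* has $T$ rounds and message length $B$. The server and the clients have independent random seeds. In round $t$, the server sends client $i$ a finite string $\Pi_{i,t}$. The client returns $Y_{i,t}\in\{0,1\}^B$, an arbitrary measurable function of $f_i$, its seed and $\Pi_{i,\le t}$. The server's messages and its final output $\hat w$ are arbitrary measurable functions of its seed and all earlier replies.

A protocol is *$\alpha$-accurate* if $\mathbb E\|\nabla F(\hat w)\|\le\alpha$ on every valid instance.

### 2.2 Differential Privacy

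The server is trusted, so the replies need not be private. Privacy is required of the messages that the server sends. Let $\Pi_{-i}$ denote all messages sent to clients other than $i$.

**Definition 2.1 (Central DP for the training process).** A protocol satisfies $(\varepsilon,\delta)$-CDP if the following holds for every $i$ and every fixed value of the other clients' seeds. For any two instances that differ only in $f_i$, and every set $S$,

$$\Pr[\Pi_{-i}\in S]\le e^\varepsilon\Pr[\Pi'_{-i}\in S]+\delta .$$

This is joint DP (Kearns et al., 2014) at the client level. For a server that broadcasts, it follows from the usual guarantee that the sequence of models is private whatever clipped updates the other clients send. Takakura et al. (2025) give such a guarantee for CDP-FedEXP. The definition also covers DP-FedAvg, DP-FTRL and all locally private protocols, with messages in finite precision. A trusted server can simulate subsampling, shuffling and secure aggregation internally. We do not assume that privacy is proved by composition.

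### 2.3 The Gradient-Difference Method

The following guarantee is essentially that of Arora et al. (2023) and Murata & Suzuki (2023). Appendix E gives a short proof in our model.

**Proposition 2.2.** Let $\alpha\le\min\{G,L\Delta/G\}$ and $\varepsilon\le\log(1/\delta)$. There is an $\alpha$-accurate protocol with $T=O(L\Delta/\alpha^2)$ and $B=O(d\log(2dG/\alpha))$ that satisfies $(\varepsilon,\delta)$-CDP whenever

$$M\ge C\,\frac{\sqrt{GL\Delta\,d\log(1/\delta)}}{\varepsilon\,\alpha^{3/2}},$$

where $C$ is a numerical constant.

## 3 Proposed Construction: Hidden Chains

We now describe the distribution of hard instances.

### 3.1 Why a Zero-Chain Is Not Enough

A standard zero-chain fails here for three reasons.

1. A client that knows its loss can read off the chain. We therefore hide each key among decoys.
2. A zero-chain keeps all of its directions in the iterate, so its dimension and Lipschitz constant grow with its length. We keep only logarithmically many keys at a time.
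3. Once the clients recognize a common key, the server can announce it at almost no privacy cost. The cost must be charged before that moment. We therefore give the clients noisy pointers to a *perturbation* of each key. Recognizing the key requires information about the perturbation, and the key itself does not supply that information.

### 3.2 The Tour and the Balances

Fix an integer $J\ge1$. A depth-first tour of the complete binary tree of height $J$ makes visits $0,1,\dots,K$, where $K=2^{J+2}-4$. It begins and ends at the root. Set $\lambda_k=2^h$ if visit $k$ is to a node of height $h$. For $k\ge1$, let $k^-$ be the previous visit to the same node. If there is none, let $k^-=k-1$.

The variable is $(s,x)$. Here $s\in\mathbb R$ is a clock, and $x$ has $3(J+1)$ blocks of dimension

$$n=\lfloor (d-1)/(3J+3)\rfloor .$$

Any remaining coordinates are unused. The block of a visit is determined by the height of its node and by whether it is the first, second or third visit to that node. Let $y_k$ be the block of visit $k$ divided by $\lambda_k$.

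*Step* $k$ is the clock interval $[s_{k-1},s_k]$, where $s_0=0$ and $s_k=s_{k-1}+\lambda_k$. Thus $s_K\le3(J+1)2^J$.

We split $s$ into *balances* $a_l(s)$, one for each visit. The loss will reward a block that sits at key $l$ in proportion to $a_l(s)$.

Let $S_k$ consist of the latest visits, at or before $k$, to the nodes on the path from the root to the node of visit $k$. If $l_1$ is the first visit to the node of visit $l$, let $o_l=s_{l_1-1}$, with $o_l=0$ at the root. Define

$$a^{(k)}_l(s)=\begin{cases}s-o_k,&l=k,\\ s_l-o_l,&l\in S_k\setminus\{k\},\\0,&\text{otherwise}.\end{cases}$$

The sum over $l$ telescopes to $s$.

Fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. During step $k$, put

$$a_l=(1-\omega_k)\,a_l^{(k-1)}+\omega_k\,a_l^{(k)},\qquad \omega_k(s)=\omega\big((s-s_{k-1})/\lambda_k\big).$$

For $s\le0$, the only balance is $a_0=s$. For $s\ge s_K$, the only balance is $a_K=s_K+\int_0^{s-s_K}(1-\omega)$. Large balances are attached to blocks with large $\lambda_l$, which keeps the gradients small.

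### 3.3 Client Data

Let $c_0$ be the constant in Lemma A.1, and set

$$\rho=1-10^{-4},\quad \kappa=\frac{1-\rho}{1+\rho},\quad \theta=\frac{\kappa c_0}{64},\quad \beta=\frac{\sqrt\theta}{200},\quad \Lambda=e^{\theta n},\quad N=\lceil e^{c_0n/4}\rceil .$$

Given positive integers $m,r$ with $mr\le M$, form groups $1,\dots,m$ of $r$ clients each. The remaining clients form group $0$. Write $j(i)$ for the group of client $i$, and let $\Gamma=M/(mr)$.

For $1\le k\le K+1$, draw independent $u_k,\xi_k\sim\mathcal N(0,I_n)$ and set

$$v_k=\rho u_k+\sqrt{1-\rho^2}\,\xi_k .$$

We call $u_k$ the $k$-th *key*. Let $u_0=0$ and $\mathbf c_0=(v_1,0,0)$. For $1\le k\le K$, let $\mathbf c_k=(v_{k+1},u_{k-1},u_{k^-})$. The *pointers* of group $j\ge1$ are

$$b_{j,k}=(b^1_{j,k},b^2_{j,k},b^3_{j,k})\sim\mathcal N(\beta \mathbf c_k,I_{3n}),$$

and those of group $0$ are $b_{0,k}\sim\mathcal N(0,I_{3n})$. All noise vectors are independent.

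The $k$-th *true entry* of client $i$ is $e_{i,k}=(u_k,b_{j(i),k})$. For $k\ge1$, the client holds a list $\mathcal L_{i,k}$ of $N$ independent $\mathcal N(0,I_{4n})$ entries, in which one uniformly random position is overwritten by $e_{i,k}$. The other entries are *decoys*. Decoys and positions are independent across clients and lists. Finally, $\mathcal L_{i,0}=(e_{i,0})$.

### 3.4 Client Losses

Fix smooth functions with the following properties.

- $\chi,\phi,\zeta$ are nonincreasing. They fall from $1$ to $0$ on $[0.1,0.2]$, $[0.2,0.3]$ and $[3,4]$, respectively, and are constant elsewhere. Also $\chi'\le-1$ wherever $\chi\in[1/4,3/4]$.
- $\psi=0$ on $[0,2]$, $0\le\psi'\le1$, and $\psi'=1$ on $[3,\infty)$.
- $\mu$ takes values in $[0,1]$, vanishes outside $[0,1]$, and equals $1$ on $[1/3,2/3]$. Put $\mu_k(s)=\mu((s-s_{k-1})/\lambda_k)$.

For an entry $e=(u,b^1,b^2,b^3)$ in a list with index $l\ge1$, let

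$$\chi_e=\chi(\|y_l-u/\sqrt n\|),\qquad \phi_e=\phi(\|y_l-u/\sqrt n\|).$$

For $l=0$, let $\chi_e=\phi_e=1$. The function

$$Q(b,y)=\zeta(\|y\|)\left(\tfrac12\|y\|^2-\langle b,y\rangle-16\right)$$

pulls $y$ toward $b$. It is affine in $b$, and nonpositive when $\|b\|\le2$.

Step $k$ has three *links*: $k-1\to k$, $k\to k-1$ and $k\to k^-$. They use the pointers $b^1$, $b^2$ and $b^3$, respectively. Write $b_e$ for the pointer of entry $e$ that a given link uses. Let $\Gamma_i=\Gamma$ if $j(i)\ge1$, and $\Gamma_i=0$ otherwise. Define

$$\begin{aligned}\Phi_i(s,x)={}&\sum_{\text{blocks}}\lambda\,\psi(\|y\|)+C_1\Big(s-2\sum_{l=0}^K a_l(s)\sum_{e\in\mathcal L_{i,l}}\chi_e\Big)\\&+\Gamma_i\sum_{k=1}^K\mu_k(s)\sum_{\substack{\text{links }l\to l'\\\text{of step }k}}\ \sum_{e\in\mathcal L_{i,l}}\phi_e\,\lambda_{l'}\,Q\Big(\frac{b_e}{\beta\sqrt n},y_{l'}\Big).\end{aligned}\tag{1}$$

In the first sum, a block of height $h$ has $\lambda=2^h$, and $y$ is the block divided by $\lambda$. The numerical constant $C_1$ is chosen in Appendix B.

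There is one exception to (1). If one of client $i$'s lists has two keys at distance less than $\sqrt n$, or a pointer of norm greater than $2\sqrt n$, we set $\Phi_i=0$.

## 4 Theoretical Analysis

We now state the lower bounds. Let $\iota=\log(e+L\Delta/\alpha^2)$. Below, $C$ and $c$ denote a sufficiently large and a sufficiently small positive numerical constant.

**Assumption 4.1 (Parameter range).** The parameters satisfy

$$C\alpha\le\min\{G/\iota^2,\ L\Delta/G\},\qquad M\ge C\iota^2,\qquad d\ge C\iota\,\big(\iota+\log(MTB)\big).$$

The last condition allows total communication $\exp(\Omega(d/\iota))$.

### 4.1 Privacy

**Theorem 4.2 (Number of clients).** Suppose that Assumption 4.1 holds, $0<\delta\le M^{-2}$, $0<\varepsilon\le\log(1/\delta)$ and $d\ge C\iota\log(1/\delta)$. Then every $\alpha$-accurate $(\varepsilon,\delta)$-CDP protocol has

$$M\ge\frac{c}{\iota}\cdot\frac{\sqrt{GL\Delta\,d\log(1/\delta)}}{\varepsilon\,\alpha^{3/2}}.$$

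### 4.2 Rounds

**Theorem 4.3 (Number of rounds).** Suppose that Assumption 4.1 holds. Then every $\alpha$-accurate protocol, private or not, has

$$T\ge\frac{c}{\iota^3}\cdot\frac{L\Delta}{\alpha^2}.$$

Both theorems are proved in Appendix D. Appendix B shows that a point with small gradient reveals the last key. Appendix C shows that the protocol must first unlock the earlier keys in order. Here *unlocking* key $k$ means that the view of some client carries $\Omega(n)$ nats about $\xi_k$.

The main difficulty is that the server can unlock a key for a single client of its choice. It can even encrypt the message using that client's data. Lemma D.1 handles this with a fingerprinting statistic that takes a soft maximum over the views of all clients.

**Comparison with the Gradient-Difference Method.** Proposition 2.2 matches both theorems simultaneously. Take $G,L,\Delta$ to be constants and keep the conditions above. Then the smallest achievable error is

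$$\tilde\Theta\left(\frac1{\sqrt T}+\Big(\frac{\sqrt{d\log(1/\delta)}}{M\varepsilon}\Big)^{2/3}\right).$$

**Comparison with DP-FedEXP.** Takakura et al. (2025) also assume that $\frac1M\sum_i\|\nabla f_i-\nabla F\|^2\le\sigma_g^2$. Losses that are $\sigma_g$-Lipschitz satisfy this assumption. So for $\sigma_g\le G$, both theorems hold on their class with $G$ replaced by $\sigma_g$, in Assumption 4.1 as well.

Their initialization error improves on that of DP-FedAvg by the average server step size. By Theorem 4.3, such a gain cannot yield a polynomial worst-case speedup once the target is below $\sigma_g/(C\iota^2)$. This is consistent with their bound, which has a floor of order $\sigma_g^2$ in the squared gradient norm.

**Comparison with Centralized DP.** With unlimited communication, a standard application of the exponential mechanism (McSherry & Talwar, 2007) does better.

**Proposition 4.4.** Let $\alpha\le G$. There is a one-round protocol with $B=e^{O(d\iota)}\log(2G/\alpha)$ whose messages and output are $(\varepsilon,0)$-DP, and which is $\alpha$-accurate whenever $M\ge CGd\iota/(\varepsilon\alpha)$.

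For example, let $G,L,\Delta,\varepsilon$ be constants, let $\delta=\alpha^4$, and let $d=\lceil\log^3(1/\alpha)\rceil$. A centralized algorithm then needs $\tilde O(\alpha^{-1})$ clients. A federated protocol with polynomial communication needs $\tilde\Omega(\alpha^{-3/2})$, even though its server is trusted.

## 5 Conclusion

We have determined the client and round complexity of smooth non-convex DP-FL with a trusted server, up to logarithmic factors. Privatizing gradient differences is optimal in both respects, even against protocols with unlimited local computation.

The results have two limits. First, Theorem 4.2 uses the privacy of the messages that clients receive. It does not determine the optimal rate when only the final model must be private. Second, the bounds are worst-case statements about losses with long descriptions. They leave room for methods such as DP-FedEXP to help on structured problems.

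## A Auxiliary Results

Let $\gamma$ denote the standard Gaussian measure in the relevant dimension, and let $Z\sim\mathcal N(0,I_n)$. Define

$$Up(u)=\mathbb E\,p\big(\rho u+\sqrt{1-\rho^2}\,Z\big).$$

The first lemma collects standard facts. Part (d) is two-function Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11).

**Lemma A.1 (Gaussian facts).** There is a numerical constant $c_0\in(0,1]$ such that the following hold.

(a) $\Pr[\|Z\|/\sqrt n\notin[0.75,1.25]]\le2e^{-c_0n}$. Every ball of radius $0.75\sqrt n$ has $\gamma$-measure at most $2e^{-c_0n}$.

(b) $\mathbb Ee^{x\|Z\|^2}\le e^{2xn}$ for $0\le x\le1/4$, and $\mathbb E(\|Z\|-\sqrt n)_+\le1$. The largest norm among $m$ copies of $Z$ has mean at most $\sqrt n+\sqrt{2\log m}$.

(c) If an event $E$ has probability $q$, then $\|\mathbb E[Z\mathbf 1_E]\|\le q\sqrt{2\log(1/q)}$.

(d) For $\rho$-correlated standard Gaussian vectors $u,v$ and functions $f,g\ge0$, we have $\mathbb Ef(u)g(v)\le\|f\|_{1+\rho}\|g\|_{1+\rho}$.

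The next lemma says that an observer of $v$ cannot place $u$ in a small set without learning much about $v$ beyond what $u$ reveals.

**Lemma A.2.** Let $p$ be a probability density with respect to $\gamma$, and let $0\le h\le1$. For $\rho$-correlated standard Gaussian vectors $u,v$,

$$\mathbb E\big[h(u)\,p(v)\,\mathbf 1\{p(v)\le\Lambda\,Up(u)\}\big]\le\Lambda\Big(\int h\,d\gamma\Big)^{\kappa}.$$

*Proof.* Let $q=1+\rho$. On the indicated event, $p(v)\le\Lambda\,p(v)^{1/q}\,Up(u)^{\rho/q}$. Since $\|p^{1/q}\|_q=1$, Lemma A.1(d) bounds the left side by $\Lambda(\int h^q(Up)^\rho\,d\gamma)^{1/q}$. Hölder's inequality, together with $\int Up\,d\gamma=1$ and $h\le1$, bounds the integral by $(\int h\,d\gamma)^{1-\rho}$. ∎

In Appendices B–D, we assume that

$$m\ge C_0,\qquad M\ge C_0J^2,\qquad n\ge C_0\log(KMTB),\tag{2}$$

where $C_0$ is a sufficiently large numerical constant. Since $\beta$ and $\theta$ are numerical, all constants may depend on them. Put $\Gamma_+=\Gamma+J^2$.

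## B Geometry of the Hard Instance

**Lemma B.1.** There is a numerical constant $C_2$ such that every $\Phi_i$ is $C_2\Gamma_+$-Lipschitz and $C_2\Gamma_+$-smooth, whatever the lists contain. Moreover, with probability at least $0.9$, the average $\bar\Phi=\frac1M\sum_i\Phi_i$ satisfies:

1. $\bar\Phi(0)-\inf\bar\Phi\le C_2J2^J$.
2. $\|\nabla\bar\Phi\|\ge1/40$ at every point with $\|y_K-u_K/\sqrt n\|\ge0.2$.

*Proof.* **Balances.** During step $k$, the definitions give the following.

- The balances are nonnegative and sum to $s$.
- Only visits in $S_{k-1}\cup S_k$ have nonzero balances. There are at most $J+2$ of them, and their blocks are distinct.
- Only $a_{k-1}$, $a_k$ and $a_{k^-}$ can vary. If $k^-\ne k-1$, then $a_{k^-}$ is nonincreasing.
- In the first and last thirds of the step, exactly one balance $a_l$ varies, and $a_l'=1$. If $l\ge1$, then $a_l\ge2\lambda_l/3$ there.

The steps that enter, tour and leave a subtree of height $h$ have total length at most $3(h+1)2^h+2^{h+1}$. Hence $a_l=O(J\lambda_l)$ for $s\ge0$. The scales of visits $k-1$, $k$ and $k^-$ differ by at most a factor of $2$, so $|a_l'|,|a_l''|=O(J)$.

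**Regularity.** Suppose that $\Phi_i\neq0$. Then at any point, at most one entry in each list has $\phi_e\ne0$. In (1), each balance term has first and second derivatives of size $O(J)$, and each link term has derivatives of size $O(\Gamma)$. The $\psi$ terms contribute $O(J)$ in total. This proves the first claim.

**The good event.** By Lemma A.1(a), the following hold except with probability $O(KM^2N^2e^{-c_0n})$, which is at most $0.1$ by (2).

- Every $u_k$ has norm at most $1.25\sqrt n$, and $\|u_k-v_k\|\le0.02\sqrt n$.
- Every pointer has norm at most $2\sqrt n$.
- For each $k$, the true key and all clients' decoy keys are at pairwise distance at least $\sqrt n$.
- For each pointer of a true entry, the noise averaged over groups $1,\dots,m$ has norm at most $1.25\sqrt{n/m}$.

Assume this event. Let $\Phi$ be $\bar\Phi$ with all decoy terms removed, and write $\chi_l,\phi_l$ for the factors of the true key $u_l$. Since $Q$ is affine in $b$, the link $l\to l'$ contributes $\mu_k\phi_l\lambda_{l'}Q(\bar b,y_{l'})$ to $\Phi$, where

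$$\|\bar b-u_{l'}/\sqrt n\|\le0.02+\frac{1.25}{\beta\sqrt m}\le0.05 .$$

In particular, $\|\bar b\|\le2$ and $Q\le0$. The three links contribute at most a numerical constant $C'$ to $|\partial_s\Phi|$. We fix $C_1=2C'+2$.

At any point and for each $l$, at most one decoy among all clients has $\phi_e\ne0$. By (2),

$$\|\nabla\bar\Phi-\nabla\Phi\|=O(\Gamma_+/M)=O(1/m+J^2/M)\le1/40 .$$

We also have $\bar\Phi(0)=0$. The term with factor $C_1$ is at least $-2C_1(s_K+1)$, and the averaged link terms are $O(2^J)$ in absolute value. This proves part 1.

For part 2, it suffices to show that $\|\nabla\Phi\|<1/20$ implies $\chi_K>0$. Fix a point with $\|\nabla\Phi\|<1/20$.

**Derivatives in one block.** Suppose that $s$ lies in step $k$, and let $l\in\{k-1,k,k^-\}$ with $l\ge1$.

If $\|y_l\|>3$, then $\chi_l$ and $\phi_l$ vanish nearby. Moving the block radially outward increases its $\psi$ term at rate $1$ and decreases no link term. This is impossible, so $\|y_l\|\le3$.

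Now suppose that $\|y_l-u_l/\sqrt n\|>0.1$, and move the block directly away from $\lambda_lu_l/\sqrt n$ at unit speed. No term of $\Phi$ decreases:

- The $\psi$ term varies only where $\|y_l\|\ge2>\|u_l\|/\sqrt n$. There the motion increases $\|y_l\|$.
- The factors $\chi_l$ and $\phi_l$ do not increase, and their coefficients are nonpositive.
- A link from $l_0$ into $l$ increases at rate at least $(0.1-0.05)\mu_k\phi_{l_0}$.

Since $\|\nabla\Phi\|<1/20$, we obtain two rules.

(R1) If $\mu_k(s)=1$, $l_0\to l$ is a link of step $k$, and $\chi_{l_0}>0$, then $\chi_l=1$. Indeed, $\chi_{l_0}>0$ implies $\phi_{l_0}=1$.

(R2) If $a_l\ge2\lambda_l/3$, then $\chi_l\notin[1/4,3/4]$. Otherwise the balance term would increase at rate at least $2C_1a_l/\lambda_l>1$.

The conclusions of both rules hold trivially for $l=0$, because $\chi_0=1$.

**The derivative in the clock.** Up to an error of at most $C'$, we have $\partial_s\Phi=C_1(1-2\sum_la_l'\chi_l)$.

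In the first or last third of a step, (R2) shows that the bracket has absolute value at least $1/2$.

In the middle third, suppose that $\chi_{k-1}>0$ or $\chi_k>0$. Repeated use of (R1) gives $\chi_{k-1}=\chi_k=\chi_{k^-}=1$, so the bracket equals $-1$. If instead $\chi_{k-1}=\chi_k=0$, only a nonincreasing balance can contribute, and the bracket is at least $1$.

For $s\le0$, the bracket equals $-1$. Thus $|\partial_s\Phi|\ge1$ whenever $s\le s_K$, and our point must have $s>s_K$. There $\chi_K=0$ would give $\partial_s\Phi=C_1$. Hence $\chi_K>0$. ∎

We run the protocol on the rescaled losses

$$f_i(w)=\frac{\alpha_0^2C_2\Gamma_+}{L}\,\Phi_i\Big(\frac{Lw}{\alpha_0C_2\Gamma_+}\Big),\qquad\alpha_0=200\alpha .$$

They are $L$-smooth, and $\nabla f_i=\alpha_0\nabla\Phi_i$. Suppose, for a large enough numerical constant $C_3$, that

$$C_3\,\alpha\,\Gamma_+\le G\qquad\text{and}\qquad C_3\,\alpha^2\,\Gamma_+J2^J\le L\Delta .\tag{3}$$

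Then the losses are always $G$-Lipschitz, and the instance is valid on the good event.

Let $\mathsf{Hit}$ be the event that the rescaled output satisfies $\|y_K-u_K/\sqrt n\|<0.2$. On the good event, any other output has $\|\nabla F\|\ge5\alpha$. By Markov's inequality, every $\alpha$-accurate protocol satisfies

$$\Pr[\mathsf{Hit}]\ge0.7 .\tag{4}$$

## C Keys Are Unlocked in Order

Let $X$ collect all the vectors $u_k$, $v_k$ and $b_{j,k}$. For $1\le k\le K+1$, let $\mathbb P_k$ be the following experiment. We draw $X$ in full, but insert true entries only into the lists with index less than $k$. We then run the protocol on the resulting losses. The real experiment is $\mathbb P=\mathbb P_{K+1}$.

Under $\mathbb P_k$, the run depends on $(u_k,v_k)$ only through $v_k$. It is independent of $(u_l,v_l)$ for $l>k$.

For $1\le k\le K$, define the *view* of client $i$ in round $t$ by

$$H^k_{i,t}=(e_{i,<k},\ \Pi_{i,\le t},\ Y_{i,<t}).$$

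The view consists of a Gaussian observation of $v_k$, variables independent of $v_k$, and a discrete part. So under $\mathbb P_k$, the conditional law of $v_k$ given the view has a density $p^k_{i,t}$ with respect to $\gamma$. Fix a version that is a probability density for every value of the view, and use this same version in every experiment.

Client $i$ *unlocks key $k$ in round $t$* if

$$p^k_{i,t}(v_k)>\Lambda\,Up^k_{i,t}(u_k).$$

Let $\tau_k$ be the first round in which some client unlocks key $k$, with $\tau_k=\infty$ if there is none. For a fixed view and fixed $u_k$, Markov's inequality gives

$$\gamma\Big\{\xi:\ p^k_{i,t}\big(\rho u_k+\sqrt{1-\rho^2}\,\xi\big)>\Lambda\,Up^k_{i,t}(u_k)\Big\}\le\Lambda^{-1}.\tag{5}$$

The *record stopped at $\tau$* is $(X,\Pi_{\le\tau},Y_{<\tau})$. If $\tau=\infty$, it consists of $X$, the entire transcript and $\hat w$. The event $\{\tau_k=t\}$ is determined before the replies of round $t$ are sent.

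**Lemma C.1.** The laws under $\mathbb P_k$ and $\mathbb P_{k+1}$ of the record stopped at $\tau_k$ have total variation distance at most $\eta:=M(TB)^2e^{-2\theta n}$.

*Proof.* We omit the superscript $k$.

**The likelihood ratio.** Let $z_{i,t}(\mathcal L)$ be the probability that client $i$, holding $\mathcal L$ as its $k$-th list, answers $\Pi_{i,\le t}$ with $Y_{i,\le t}$. The probability is over its seed and its other lists, drawn as under $\mathbb P_k$ given $e_{i,<k}$. For a list $\mathcal L$ of $N$ independent Gaussian entries, define

$$D_{i,t}(e)=\frac1N\sum_{a=1}^N\frac{\mathbb E[z_{i,t}(\mathcal L)\mid\mathcal L_a=e]}{\mathbb E\,z_{i,t}(\mathcal L)} .$$

This function is determined by $H_{i,t}$ and $Y_{i,t}$. Its denominator is positive $\mathbb P_k$-almost surely.

Given $X$, the clients' inputs are independent. The probability of a transcript is therefore a product of one factor for the server and one for each client. Inserting the $k$-th true entry multiplies the factor of client $i$ by $D_{i,t}(e_{i,k})$. So a stopped record with $t$ rounds of replies has likelihood ratio $\prod_iD_{i,t}(e_{i,k})$, which is $1$ when $t=0$.

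For nonnegative numbers, $(1-\prod_ix_i)_+\le\sum_i(1-x_i)_+$. Hence the total variation distance is at most

$$\sum_{i=1}^M\sum_{t=1}^T\mathbb E_k\Big[\big(1-D_{i,t}(e_{i,k})\big)_+\,\mathbf 1\{p_{i,t}(v_k)\le\Lambda\,Up_{i,t}(u_k)\}\Big].\tag{6}$$

**Replies reveal little about a random entry.** Under $\mathbb P_k$, the list $\mathcal L_{i,k}$ is independent of $X$, the server's seed, and the other clients' lists and seeds. Given these, the transcript through round $t$ is a function of $Y_{i,\le t}$, which has at most $TB$ bits. Therefore

$$I(\mathcal L_{i,k};\,X,\Pi_{\le t},Y_{\le t})\le TB .$$

The posterior density of the list is $z_{i,t}/\mathbb Ez_{i,t}$, and $D_{i,t}$ is the average of its $N$ marginal densities. Relative entropy is convex, and it is superadditive with respect to a product measure. Thus $\mathbb E_k\int D_{i,t}\log D_{i,t}\,d\gamma\le TB/N$. Pinsker's and Jensen's inequalities give

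$$\mathbb E_k\int(1-D_{i,t})_+\,d\gamma\le\sqrt{TB/N}.\tag{7}$$

**The true entry.** Write $H=H_{i,t}$, and define

$$h_H(u)=\mathbb E_k\big[(1-D_{i,t}(u,b_{j(i),k}))_+\ \big|\ H\big].$$

Given $\mathbf c_k$, the vector $b_{j(i),k}$ is independent of $D_{i,t}$. Its density with respect to $\gamma$ has second moment at most $e^{\beta^2\|\mathbf c_k\|^2}$. Hölder's inequality and Lemma A.1(b) give $\mathbb Ee^{\beta^2\|\mathbf c_k\|^2}\le e^{6\beta^2n}$. By Cauchy–Schwarz and (7),

$$\mathbb E_k\int h_H\,d\gamma\le e^{3\beta^2n}(TB/N)^{1/4}.$$

We next use two facts about conditioning on $H$ under $\mathbb P_k$.

First, $(Y_{i,t},b_{j(i),k})$ is conditionally independent of $(u_k,v_k)$. Indeed, by the product formula, the law of $Y_{i,t}$ given $X$ and the past depends only on $H$. The vector $b_{j(i),k}$ is built from earlier keys, which belong to $H$, and from variables independent of the run and of $(u_k,v_k)$.

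Second, $u_k$ is independent of $H$ given $v_k$. So the conditional law of $(u_k,v_k)$ has density $p_{i,t}(v)$ with respect to the $\rho$-correlated Gaussian law.

By Lemma A.2 and Jensen's inequality, each summand of (6) is therefore at most

$$\Lambda\,\mathbb E_k\Big(\int h_H\,d\gamma\Big)^\kappa\le\Lambda\,e^{3\beta^2n}\,TB\,N^{-\kappa/4}\le TB\,e^{-2\theta n}.$$

The last step uses $3\beta^2\le\theta$ and $N^{\kappa/4}\ge e^{4\theta n}$. There are $MT$ summands. ∎

**Lemma C.2.** If (2) and (3) hold and the protocol is $\alpha$-accurate, then

$$\mathbb P[\tau_1<\tau_2<\dots<\tau_{K-1}\le T]\ge1/2 .$$

*Proof.* Fix $k\le K-1$. Let $\bar\tau=\min_{k\le l\le K}\tau_l$, and let

$$E_k=\{\bar\tau=\tau_l<\infty\text{ for some }l>k\}\ \cup\ \big(\{\bar\tau=\infty\}\cap\mathsf{Hit}\big).$$

This event is determined by the record stopped at $\bar\tau$. That record is a function of the record stopped at $\tau_l$, for every $l\ge k$. Applying Lemma C.1 for $l=k,\dots,K$ gives $\mathbb P(E_k)\le\mathbb P_k(E_k)+K\eta$.

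Under $\mathbb P_k$, the output is independent of $u_K$. Lemma A.1(a) gives $\mathbb P_k(\mathsf{Hit})\le2e^{-c_0n}$.

Now let $l>k$. The view $H^l_{i,t}$ depends on $(u_l,v_l)$ only through the vector $b^1_{j(i),l-1}$, which the run does not use under $\mathbb P_k$. If this vector were pure noise, (5) would bound the probability of unlocking by $\Lambda^{-1}$. The likelihood ratio between the two cases has second moment at most $\mathbb Ee^{\beta^2\|v_l\|^2}\le e^{2\beta^2n}$. Cauchy–Schwarz and a union bound give

$$\mathbb P_k(\tau_l<\infty)\le MT\,e^{\beta^2n}\Lambda^{-1/2}.$$

By (2), these bounds imply $\sum_k\mathbb P(E_k)\le0.1$. If $\mathsf{Hit}$ occurs and no $E_k$ occurs, then for each $k\le K-1$ the time $\tau_k$ is finite and smaller than every $\tau_l$ with $l>k$. The claim follows from (4). ∎

## D Proof for Theorems 4.2 and 4.3

Write $\ell=\log(1/\delta)$. We first bound the privacy cost of unlocking all the keys.

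**Lemma D.1.** Suppose that (2) and (3) hold, $\delta\le M^{-2}$, $\varepsilon\le\ell$ and $r\le\lceil\ell/(2\varepsilon)\rceil$. If an $(\varepsilon,\delta)$-CDP protocol has $\mathbb P(\tau_k<\infty)\ge1/2$ for all $1\le k\le K-1$, then $m>\sqrt{Kn/\ell}$.

*Proof.* All expectations are under $\mathbb P$. Let $g_{j,k}=b^1_{j,k-1}-\beta v_k$ be the noise in the pointer of group $j\ge1$ to $v_k$.

**The statistic.** Fix $k$. Let $A_i$ be the union over $t$ of the sets in (5). Then $\gamma(A_i)\le T/\Lambda$, and $\tau_k<\infty$ exactly when $\xi_k\in\bigcup_iA_i$. The set $A_i$ is determined by $u_k$ and by client $i$'s true entries, loss, seed and incoming messages.

Let $P_\sigma f(\xi)=\mathbb Ef(e^{-\sigma}\xi+\sqrt{1-e^{-2\sigma}}\,Z)$ be the Ornstein–Uhlenbeck semigroup. Its generator is $\mathcal Af=\operatorname{div}\nabla f-\langle\xi,\nabla f\rangle$. Define

$$h_{i,\sigma}=\frac1M\Big(1+\frac\Lambda T\,P_\sigma\mathbf 1_{A_i}\Big),\qquad \Psi_\sigma=\log\sum_{i=1}^Mh_{i,\sigma},\qquad V_k=\int_0^\infty\nabla\Psi_\sigma(\xi_k)\,d\sigma .$$

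With $q=P_\sigma\mathbf 1_{A_i}$, Lemma A.1(c) gives

$$\|\nabla\log h_{i,\sigma}\|\le\frac1{\sqrt{e^{2\sigma}-1}}\cdot\frac{q\sqrt{2\log(1/q)}}{q+T/\Lambda}\le\sqrt{\frac{2\theta n}{e^{2\sigma}-1}} .\tag{8}$$

For the last inequality, consider $q\ge T/\Lambda$ and $q<T/\Lambda$ separately. In the second case, use that $q\sqrt{\log(1/q)}$ is increasing for small $q$.

The gradient $\nabla\Psi_\sigma$ is a convex combination of the vectors in (8), and $\int_0^\infty(e^{2\sigma}-1)^{-1/2}d\sigma=\pi/2$. Hence

$$\|V_k\|\le R:=3\sqrt{\theta n}.$$

**Unlocking forces correlation with the noise.** Condition on all keys, pointers, lists and seeds. This fixes the sets $A_i$. The conditional law of $\xi_k$ is Gaussian, and the gradient of its log-density is

$$-\xi_k+\beta'\sum_{j=1}^mg_{j,k},\qquad\beta'=\beta\sqrt{1-\rho^2}\le\beta .$$

For $\sigma>0$, the function $\Psi_\sigma$ is smooth with bounded derivatives. Integration by parts gives

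$$-\mathbb E\,\mathcal A\Psi_\sigma(\xi_k)=\beta'\sum_{j=1}^m\mathbb E\langle\nabla\Psi_\sigma(\xi_k),g_{j,k}\rangle .$$

Also $\partial_\sigma\Psi_\sigma=\mathcal A\Psi_\sigma+\|\nabla\Psi_\sigma\|^2\ge\mathcal A\Psi_\sigma$. Integrating over $\sigma$, with bounded convergence at both ends, yields

$$\mathbb E\Psi_0(\xi_k)-\mathbb E\Psi_\infty\le\beta'\sum_{j=1}^m\mathbb E\langle V_k,g_{j,k}\rangle .$$

We have $\Psi_\infty\le\log2$ and $\Psi_0\ge0$. When $\tau_k<\infty$, we have $\Psi_0(\xi_k)\ge\theta n-\log(MT)$. By (2),

$$\frac{\theta n}3\le\beta'\sum_{j=1}^m\mathbb E\langle V_k,g_{j,k}\rangle .\tag{9}$$

**Removing the view of one group.** Define $V_k^{-j}$ in the same way as $V_k$, but omit group $j$ from the sum in $\Psi_\sigma$. Again $\|V_k^{-j}\|\le R$.

Omitting a group changes the convex combination $\nabla\Psi_\sigma$ by at most twice the bound in (8), multiplied by the weight of that group. The weights sum to at most $1$, so $\sum_j\|V_k-V_k^{-j}\|\le2R$. By Lemma A.1(b) and (2),

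$$\sum_{j=1}^m\mathbb E\langle V_k-V_k^{-j},g_{j,k}\rangle\le2R\,\mathbb E\max_j\|g_{j,k}\|\le4R\sqrt n .\tag{10}$$

**Privacy limits the remaining correlation.** Let $K'=K-1$ and fix $j\ge1$. Concatenate over $k\le K'$ to form

$$g=(g_{j,k})_k,\qquad W=(V_k^{-j})_k\big/\big(R\sqrt{K'}\big).$$

Then $\|W\|\le1$. Condition on all the independent randomness except $g$, the server's seed and the seeds of group $j$. In particular, all the $\xi_k$ are fixed. Now $g$ is standard Gaussian and affects only the losses of group $j$. The vector $W$ is a function of the messages sent to clients outside that group.

Apply Definition 2.1 once for each member of the group. The map $g\mapsto W$ is then $(\varepsilon',\delta')$-DP under arbitrary changes of $g$, where

$$\varepsilon'=r\varepsilon\le3\ell/2,\qquad\delta'=re^{(r-1)\varepsilon}\delta\le r\sqrt\delta\le1/m .$$

Comparing with the run at $g=0$ gives $\Pr[\langle W,g\rangle>x]\le\min\{1,e^{\varepsilon'-x^2/2}\}+\delta'$. We integrate this bound up to $x=\sqrt{K'n}$. Beyond that point, we use $\langle W,g\rangle\le\|g\|$ and Lemma A.1(b). This yields

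$$\mathbb E\langle W,g\rangle\le\sqrt{2\varepsilon'}+\sqrt{\pi/2}+\delta'\sqrt{K'n}+1\le5\sqrt\ell+\sqrt{K'n}/m .\tag{11}$$

**Combining the bounds.** Suppose that $m\le\sqrt{Kn/\ell}$, so that $m\le\sqrt{2K'n/\ell}$. Summing (9) over $k$ and using (10) and (11) gives

$$\frac{K'\theta n}3\le\beta\Big(4K'R\sqrt n+5mR\sqrt{K'\ell}+K'R\sqrt n\Big)\le13\beta K'R\sqrt n=\frac{39}{200}K'\theta n .$$

This is a contradiction. ∎

**Proof of Theorem 4.2.** Let $J$ be the largest integer with $\alpha GJ2^J\le L\Delta$. By Assumption 4.1, $1\le J\le2\iota$. Moreover,

$$K=\Omega\Big(\frac{L\Delta}{\alpha G\iota}\Big),\qquad n=\Omega(d/\iota).$$

Set

$$\Gamma_0=\frac{G}{2C_3\alpha},\qquad m_0=\big\lfloor\sqrt{Kn/\ell}\big\rfloor,\qquad r_0=\big\lceil\ell/(2\varepsilon)\big\rceil .$$

The hypotheses give $\Gamma_0\ge\max\{2,J^2\}$ and $m_0\ge C_0$.

Suppose that $M\le\Gamma_0m_0r_0$. Choose $m=\min\{m_0,M\}$ and $r=\min\{r_0,\lfloor M/m\rfloor\}$. Either $(m,r)=(m_0,r_0)$ or $mr\ge M/2$. In both cases $\Gamma\le\Gamma_0$, so $\Gamma_+\le2\Gamma_0$ and (3) holds. Assumption 4.1 gives (2).

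Lemmas C.2 and D.1 now imply $m>\sqrt{Kn/\ell}$, which contradicts $m\le m_0$. Therefore

$$M>\Gamma_0m_0r_0=\Omega\Big(\frac{G\sqrt{Kn\ell}}{\alpha\varepsilon}\Big)=\Omega\Big(\frac{\sqrt{GL\Delta\,d\,\ell}}{\iota\,\varepsilon\,\alpha^{3/2}}\Big).\qquad\blacksquare$$

**Proof of Theorem 4.3.** Take $m=M$ and $r=1$, so that $\Gamma_+\le2J^2$. Let $J$ be the largest integer with $2C_3\alpha^2J^32^J\le L\Delta$. Assumption 4.1 gives $1\le J\le2\iota$, together with (2) and (3). Lemma C.2 then implies

$$T\ge K-1\ge2^J=\Omega\big(L\Delta/(\alpha^2\iota^3)\big).\qquad\blacksquare$$

## E Proofs of the Upper Bounds

Both proofs obtain error $O(\alpha)$. Rescaling $\alpha$ by a constant gives the statements.

**Proof of Proposition 2.2.** Let $T=\lceil L\Delta/\alpha^2\rceil$ and $q=\lceil G/\alpha\rceil$, so that $q\le T$. Start at $w_0=0$. In round $t=0,\dots,T-1$, the server broadcasts $w_t$ and forms a gradient estimate $\hat g_t$ as follows.

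- If $q$ divides $t$, client $i$ sends $\nabla f_i(w_t)/G$. The server averages the replies, adds $\mathcal N(0,I/(q^2d))$, and multiplies by $G$.
- Otherwise, client $i$ sends $(\nabla f_i(w_t)-\nabla f_i(w_{t-1}))/\alpha$. The server averages the replies, adds $\mathcal N(0,I/(qd))$, multiplies by $\alpha$, and adds $\hat g_{t-1}$.

The update is $w_{t+1}=w_t-(\alpha/L)\,\hat g_t/\|\hat g_t\|$, and the output is a uniformly random iterate among $w_0,\dots,w_{T-1}$. Every reply lies in the unit ball. Clients round each coordinate toward zero to a multiple of $1/(q\sqrt d)$, which gives the stated message length.

The noise in $\hat g_t$ has second moment at most $2\alpha^2$, and the accumulated rounding error is at most $2\alpha$. Thus $\mathbb E\|\hat g_t-\nabla F(w_t)\|\le4\alpha$. Smoothness gives

$$F(w_{t+1})\le F(w_t)-\frac\alpha L\Big(\|\nabla F(w_t)\|-2\|\hat g_t-\nabla F(w_t)\|-\frac\alpha2\Big).$$

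Summing over $t$ shows that the expected error is at most $10\alpha$.

Each average has sensitivity $2/M$. By the Gaussian mechanism and composition for zero-concentrated DP (Bun & Steinke, 2016), the process is $\varrho$-zCDP with $\varrho\le6dTq/M^2$. It is therefore $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP. The first parameter is at most $\varepsilon$ once $\varrho\le\varepsilon^2/(9\log(1/\delta))$, which the condition on $M$ ensures. ∎

**Proof of Proposition 4.4.** On a valid instance, a minimizer of $F(w)+\alpha\|w\|$ has norm at most $\Delta/\alpha$ and satisfies $\|\nabla F\|\le\alpha$. The ball of that radius has an $(\alpha/L)$-net with at most $(1+2L\Delta/\alpha^2)^d\le e^{2d\iota}$ points. Some point of the net has $\|\nabla F\|\le2\alpha$.

Each client sends its gradients at all points of the net, rounded toward zero with error at most $\alpha$. The server applies the exponential mechanism to minimize the norm of the average. This score has sensitivity $2G/M$. The output is $(\varepsilon,0)$-DP, and its expected error is at most $4\alpha+4G(2d\iota+1)/(M\varepsilon)$. The messages sent to the clients do not depend on the data. ∎
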